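\documentclass[12pt]{amsart}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\sK}{\mathsf K}
\newcommand{\sU}{\mathsf U}

\begin{document}
\title[Estimating the entire law of a time series]{Estimating the entire law of a time series via DNN-based GANs: minimax rates under geometric moment contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing error bounds for generative adversarial networks (GANs) on time series concern a window of fixed length, and say nothing once that length reaches the order of $\log n$. We show that, under geometric moment contraction, a GAN trained on one path of length $n$ learns the joint distributions of all lengths at once, and we determine the minimax rate. The loss is the Wasserstein distance per time step, maximized over the length, that is, Ornstein's $\bar d$ distance. If the contraction rate is $e^{-\lambda j}$, the minimax risk is $\exp\{-(1+o(1))\sqrt{2\lambda\log n/(3p)}\}$ for series in $\R^p$, and $n^{-\lambda/(2\lambda+2\log q)+o(1)}$ for series with $q$ categories. No smoothness, density, Markov or mixing condition is imposed. Mixing cannot replace contraction: for $1$-dependent series with four categories, every estimator has worst-case risk at least $c/\log^2n$. We also obtain a change-point estimator for arbitrary changes in the law of the series.
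\end{abstract}
\maketitle

\section{Introduction}
Let $X_t=G(\ldots,\e_{t-1},\e_t)$ be a stationary time series driven by i.i.d.\ innovations. Write $\pi$ for its law and $\pi^l$ for the joint distribution of $l$ consecutive observations. This paper asks how accurately a generator trained on $X_1,\ldots,X_n$ can reproduce $\pi^l$ for every $l$ simultaneously.

A generator of time series is used to simulate long paths, so this is the guarantee that its user needs. \citet{lu} gave an error bound for a GAN estimator of $\pi^l$ under geometric moment contraction. They treat a window as a vector of dimension $lp$, and the exponent of their rate is of order $1/(lp)$. The bound therefore does not tend to zero when $l$ is of order $\log n$. The empirical distribution of windows, which their generator is built to reproduce, is itself inconsistent for $l\gg\log n$, even for coin tossing.

One might hope that short memory removes this difficulty. We show that it does not: even if observations two steps apart are independent, long windows can hide exponentially many unknown parameters. What does remove it is the representation by innovations. Although $G$ is only measurable and the innovations take values in an arbitrary space, the laws that such a system can produce form a much smaller set.

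\subsection{Literature review}
For independent data, convergence rates of GANs were obtained by \citet{liang}, \citet{huang}, \citet{jiao} and \citet{steph}. For dependent data, \citet{haas} analyzed Wasserstein GANs under $\beta$-mixing, \citet{lu} worked under the contraction condition of \citet{wushao} and \citet{wu}, and \citet{deb} proved general empirical process bounds under mixing. These results concern distributions of fixed dimension. Architectures for generating sequences, such as that of \citet{yoon}, have been assessed mainly by experiment.

Estimation of a whole stationary law is classical in ergodic theory. \citet{ow} proved that all finite-valued stationary codings of i.i.d.\ sequences can be estimated consistently in $\bar d$, without a rate. \citet{ms} studied the logarithmic limit on window lengths for the empirical distribution. The closest quantitative result known to us is that of \citet{ct}. They obtained $\bar d$ rates for finite alphabets when the conditional probabilities given the past are bounded below and have a summable continuity rate. More recently, \citet{ad} proved concentration bounds for chains whose conditional law is a Wasserstein contraction of the observed past. Geometric moment contraction imposes no such regularity on conditional laws given the observations, and we know of no previous minimax rate in $\bar d$ under it.

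\subsection{Our contributions}
The first contribution is the minimax rate for the entire law under the assumptions on the series made by \citet{lu}, with the exact constant in the exponent. For categorical series the rate is polynomial in $n$, and we find the exact power. Both rates are attained by a GAN. The second contribution is that no mixing condition gives a comparable result. The third is a change-point estimator built from the same discriminators.

The upper bounds rest on two structural results. Lemma \ref{lem:machine} replaces arbitrary innovations by a random walk on a small finite set. Lemma \ref{lem:renewal} represents the probabilities of a categorical series, started from a finite past, by a renewal equation for matrices of bounded size.

Several ingredients are borrowed. Using one discriminator for each pair of candidates follows \citet{yatracos}. Lemma \ref{lem:machine} combines the soft covering idea of \citet{wyner} with the recycling of randomness in the pseudorandom generator of \citet{inw}. Lemma \ref{lem:renewal} uses operator renewal equations, as in \citet{sarig}, and a spectral form of the weak regularity lemma of \citet{fk}. The use of local cancellation to bound a transport distance appears in \citet{dp}. Our $1$-dependent example adapts the independence polynomial construction of \citet{shearer}; see also \citet{ss}.

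\subsection{Organization of the paper and some notations}
Section \ref{sec:prelim} describes the model and the estimator, and Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

We write $[n]=\{1,\ldots,n\}$, and intervals of time are sets of integers. The norm $\|\cdot\|$ on $\R^p$ is the maximum norm. On $(\R^p)^l$ we use the metric
\[
\rho_l(x,y)=\frac1l\sum_{t=1}^l\|x_t-y_t\|,
\]
and $W_l$ is the corresponding $1$-Wasserstein distance. For a function class $\cD$, put $d_\cD(\mu,\mu')=\sup_{f\in\cD}|\int f\,d\mu-\int f\,d\mu'|$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the parameters $p,q,A,\lambda,\eta$ introduced below.

\section{Preliminaries}\label{sec:prelim}
\subsection{Time series assumptions}
Let $(\e_t)_{t\in\Z}$ be i.i.d.\ with values in any measurable space, let $\xi_t=(\ldots,\e_{t-1},\e_t)$, and let $X_t=G(\xi_t)\in\R^p$ with $G$ measurable. Neither $G$ nor the law of $\e_t$ is known. With $\xi_0'$ an independent copy of $\xi_0$, put
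\[
X_j^*=G(\xi_0',\e_1,\ldots,\e_j),\qquad \theta_j=\E\|X_j-X_j^*\|.
\]
Fix $A\ge1$ and $\lambda>0$.

\begin{assumption}[Geometric moment contraction]\label{a:gmc}
$\theta_j\le Ae^{-\lambda j}$ for all $j\ge0$.
\end{assumption}
We combine it with one of the next two conditions.
\begin{assumption}[Real-valued series]\label{a:real}
$\E\|X_0\|^2\le A^2$.
\end{assumption}
\begin{assumption}[Categorical series]\label{a:cat}
$G$ takes values in an alphabet of $q\ge2$ letters. The letters are coded as the standard basis vectors of $\R^q$, so that $p=q$ and distinct letters are at distance one.
\end{assumption}
Let $\mathcal P_p(A,\lambda)$ be the set of laws of series satisfying Assumptions \ref{a:gmc} and \ref{a:real}. Define $\mathcal Q_q(A,\lambda)$ in the same way from Assumptions \ref{a:gmc} and \ref{a:cat}.

By Fubini's theorem we can freeze $\xi_0'$ at a suitable value for each $j$. This gives stationary series $X^{[j]}$, with values in the range of $G$, such that
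\begin{equation}\label{e:finite}
X_t^{[j]}\text{ is a function of }\e_{t-j+1},\ldots,\e_t,\qquad \E\|X_t-X_t^{[j]}\|\le\theta_j.
\end{equation}

\subsection{GAN for estimating the entire law}
For stationary laws $\pi_1,\pi_2$, the loss is
\[
\bar d(\pi_1,\pi_2)=\sup_{l\ge1}W_l(\pi_1^l,\pi_2^l).
\]
This is Ornstein's distance, in the form given by \citet{gns}. The minimax risk over a class $\mathcal C$ is
\[
\mathcal R_n(\mathcal C)=\inf_{\hat\pi}\sup_{\pi\in\mathcal C}\E\,\bar d(\pi,\hat\pi),
\]
where $\hat\pi$ is any stationary law computed from $X_1,\ldots,X_n$.

Fix a training length $T$ and a level $R$, and let a bar over a vector denote coordinatewise clipping to $[-R,R]$. For an interval $I\subset[n]$, let $\hat\pi_I$ be the empirical distribution of the rolling windows $(\bar X_t,\ldots,\bar X_{t+T-1})$ contained in $I$. Let $\nu$ be the standard normal law. Given a family $\cG$ of generators $g:\R\to[-R,R]^{pT}$ and a family $\cD$ of discriminators, the GAN estimator is
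\begin{equation}\label{e:gan}
\hat g\in\arg\min_{g\in\cG}\ d_\cD(\hat\pi_{[n]},g_\#\nu).
\end{equation}
To simulate a path, we concatenate the windows $g(z_i)$, $i\in\Z$, for i.i.d.\ $z_i\sim\nu$, and shift time by an independent uniform element of $[T]$. The resulting stationary law is denoted by $\pi_g$.

\subsection{DNN model assumptions}
Fix an accuracy $\delta>0$. The family $\cG$ is a finite set of ReLU networks. Every law on $[-R,R]^{pT}$ is within $\delta$ in $W_T$ of $g_\#\nu$ for some such network. Indeed, take a piecewise linear curve that visits the points of a fine grid and rests at each on an interval of suitable $\nu$-measure.

The family $\cD$ has one member for each pair $g,g'\in\cG$. This member is a ReLU network that is $1$-Lipschitz for $\rho_T$, chosen so that
\begin{equation}\label{e:disc}
d_\cD(g_\#\nu,g'_\#\nu)\ge W_T(g_\#\nu,g'_\#\nu)-\delta .
\end{equation}
To construct it, take a Kantorovich potential $f_0$ for the pair and a fine finite grid $\{x_i\}$ of the cube, and use $x\mapsto\min_i\{f_0(x_i)+\rho_T(x,x_i)\}$. Thus $|\cD|\le|\cG|^2$ and $d_\cD\le W_T$.

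\section{Main Results}\label{sec:main}
\subsection{Non-asymptotic bound for the estimator}
Fix $\eta\in(0,1)$. For $\delta\in(0,1/2]$ set $T=\lceil1/\delta\rceil$, and
\begin{align*}
R&=1/\delta,& H(\delta)&=\exp\Big\{(1+\eta)\frac{3p}{2\lambda}\log^2\frac1\delta\Big\}&&\text{if }\mathcal C=\mathcal P_p(A,\lambda),\\
R&=1,& H(\delta)&=\delta^{-2(1+\eta)(\log q)/\lambda}&&\text{if }\mathcal C=\mathcal Q_q(A,\lambda).
\end{align*}
In both cases $\E\|X_t-\bar X_t\|\le A^2\delta$.

\begin{theorem}[Non-asymptotic bound]\label{thm:upper}
For either class $\mathcal C$ and every $\delta\in(0,1/2]$, there is a generator family $\cG$ with
\begin{equation}\label{e:net}
\log|\cG|\le CH(\delta),\qquad \sup_{\pi\in\mathcal C}\min_{g\in\cG}W_T(\pi^T,g_\#\nu)\le C\delta .
\end{equation}
For all $n\ge2T$, the estimator \eqref{e:gan} satisfies
\[
\sup_{\pi\in\mathcal C}\E\sup_{l\ge1}W_l(\pi^l,\pi_{\hat g}^l)\le C\delta+CR\log n\sqrt{\frac{H(\delta)+\log n}{n}}.
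\]
\end{theorem}

\subsection{Minimax rates}
With $\delta$ chosen well, and $\eta$ tending to zero slowly, this estimator attains the following rates.

\begin{theorem}[Minimax rates]\label{thm:minimax}
For all $p\ge1$, $q\ge2$, $A\ge1$ and $\lambda>0$, as $n\to\infty$,
\begin{align}
\mathcal R_n(\mathcal P_p(A,\lambda))&=\exp\Big\{-(1+o(1))\sqrt{\frac{2\lambda\log n}{3p}}\Big\},\label{e:rate1}\\
\mathcal R_n(\mathcal Q_q(A,\lambda))&=n^{-\frac{\lambda}{2\lambda+2\log q}+o(1)}.\label{e:rate2}
\end{align}
\end{theorem}

\begin{remark}
\citet{lu} assume $\E\|X_j-X_j^*\|^\beta\le C_1e^{-C_2j}$ for some $\beta\ge1$, with sub-Gaussian tails or a moment of order at least two. These conditions imply ours with $\lambda=C_2/\beta$. The series in our lower bound take values in $[0,1]^p$ and satisfy $\|X_j-X_j^*\|\le e^{-\lambda j}$ surely. Hence neither a larger $\beta$ nor lighter tails change \eqref{e:rate1}.
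\end{remark}

\begin{remark}
The constants have the following meaning. At accuracy $e^{-L}$, the memory of the series is $k=L/\lambda$. An observation can depend on the $k$ preceding ones, which carry $pL^2/\lambda$ nats at this accuracy. It can also depend on later observations, because the present innovation may already determine their fine digits. These carry another $pL^2/(2\lambda)$ nats, which explains the factor $3/2$. In the categorical case a rare innovation may determine the next $k$ letters, so the number of unknown parameters is about $q^{2k}$.
\end{remark}

A series is $1$-dependent if $(X_s)_{s<t}$ and $(X_s)_{s>t}$ are independent for every $t$. All the usual mixing coefficients of such a series vanish from lag two on.

\begin{theorem}[Mixing is not enough]\label{thm:mixing}
Let $\mathcal M$ be the class of stationary $1$-dependent laws on four letters. Then $\mathcal R_n(\mathcal M)\ge c/\log^2n$ for all $n\ge2$, with an absolute constant $c>0$.
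\end{theorem}

\begin{remark}
Categorical series of the form $X_t=G(\e_{t-m},\ldots,\e_t)$ belong to $\mathcal Q_q(e^{\lambda m},\lambda)$ for every $\lambda$. By \eqref{e:rate2}, for fixed $m$ and $q$ they can be learned at the nearly parametric rate $n^{-1/2+o(1)}$, uniformly in $G$ and in the law of the innovations. It is known that finitely dependent series need not have this form [\citet{agkv}, \citet{bgm}]. Theorem \ref{thm:mixing} shows that, statistically, the two classes are very far apart.
\end{remark}

\begin{remark}
These are results about sample complexity. The families $\cG$ and $\cD$ depend on $A$ and $\lambda$, and we do not claim that they can be constructed or searched efficiently.
\end{remark}

\subsection{Change-point estimation for time series}
Suppose that $X_1,\ldots,X_\tau$ is a segment of a series with law $\pi_1$, and $X_{\tau+1},\ldots,X_n$ is a segment of one with law $\pi_2$. The two segments may depend on each other in any way. With the discriminators of Theorem \ref{thm:upper} and a bandwidth $K$, define
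\[
\hat\tau\in\arg\max_{K\le t\le n-K}d_\cD\big(\hat\pi_{(t-K,t]},\hat\pi_{(t,t+K]}\big).
\]

\begin{theorem}[Change-point estimation]\label{thm:cp}
Let $\mathcal C$ be either class. There is a constant $C$ with the following property. If $\pi_1,\pi_2\in\mathcal C$, $K\le\tau\le n-K$,
\[
\bar d(\pi_1,\pi_2)\ge C\delta\qquad\text{and}\qquad K\ge CR^2\delta^{-2}(H(\delta)+\log n)\log^2n,
\]
then $|\hat\tau-\tau|<K$ with probability at least $1-C/n$.
\end{theorem}
For categorical series the bandwidth is polynomial in $1/\delta$ and $\log n$, whichever feature of the law has changed.

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:cp}}\label{sec:upper}
We decompose the error into a statistical term and a generator approximation term. The main work is to control the second term with few generators.

\subsection{Auxiliary lemmas}
\subsubsection{Error decomposition}
\begin{lemma}\label{lem:decomp}
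For $\pi\in\mathcal C$ and $g\in\cG$,
\begin{align}
\bar d(\pi,\pi_g)&\le W_T(\pi^T,g_\#\nu)+C\delta,\label{e:concat}\\
W_T(\pi^T,\hat g_\#\nu)&\le3W_T(\pi^T,g_\#\nu)+2d_\cD(\hat\pi_{[n]},\pi^T)+\delta.\label{e:oracle}
\end{align}
\end{lemma}
\begin{proof}
On each interval $(iT,(i+1)T]$, recompute the series after replacing $\xi_{iT}$ by a new independent copy. The resulting windows are i.i.d.\ with law $\pi^T$. Each is at expected $\rho_T$-distance $T^{-1}\sum_{j=1}^T\theta_j\le C\delta$ from the original window. Couple them optimally and independently with the windows $g(z_i)$, and apply the uniform time shift. This is a stationary coupling of $\pi$ and $\pi_g$, and it proves \eqref{e:concat}.

By \eqref{e:disc} and \eqref{e:gan}, $W_T(g_\#\nu,\hat g_\#\nu)\le2d_\cD(\hat\pi_{[n]},g_\#\nu)+\delta$. The triangle inequality gives \eqref{e:oracle}.
\end{proof}

\subsubsection{Statistical error of the GAN estimator}
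\begin{lemma}\label{lem:stat}
Let $\pi\in\mathcal C$, and let $I\subset[n]$ be an interval with $K\ge2T$ points. With probability at least $1-Cn^{-2}$,
\[
d_\cD(\hat\pi_I,\pi^T)\le A^2\delta+CR\log n\sqrt{\log(n|\cD|)/K}.
\]
\end{lemma}
\begin{proof}
For $f\in\cD$, the statistic $\int f\,d\hat\pi_I$ is $(2/K)$-Lipschitz in each $\bar X_t$, and its mean is within $A^2\delta$ of $\int f\,d\pi^T$. Replace $X$ by $X^{[j]}$ with $j=\lceil3\lambda^{-1}\log n\rceil$. This changes all these statistics by at most $\frac2K\sum_{t\in I}\|X_t-X_t^{[j]}\|$. That quantity has mean at most $2An^{-3}$, so it exceeds $1/n$ with probability at most $2An^{-2}$.

After the replacement, changing $\e_s$ changes a statistic by at most $4Rn_s/K$, where $n_s=|I\cap[s,s+j-1]|$. Since $n_s\le j$ and $\sum_sn_s=Kj$, the squares of these bounds sum to at most $16R^2j^2/K$. McDiarmid's bounded differences inequality and a union bound over $\cD$ finish the proof.
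\end{proof}

\subsubsection{Generator approximation error for real-valued series}
In this part and the next, time is grouped into blocks of a length $b$. Block $s$ is $(sb,(s+1)b]$, and $E_s$ is the vector of innovations in it. The $E_s$ are i.i.d., and $\mu$ denotes their law.

\begin{lemma}[Simulation by a finite-state machine]\label{lem:machine}
Let $Z_s=\Gamma(E_{s-J},\ldots,E_s)$ take values in a set of size $Q$. Suppose that, for each fixed value of $(E_{s+1},\ldots,E_{s+J})$, the vector $(Z_s,\ldots,Z_{s+J})$ takes at most $\Lambda$ values. Let $S\ge1$, $N\ge2$ and $M=\lceil2Q\log N\rceil$.

Let $V_{1-J}$ be uniform on $\Z_N$ and let the $\omega_s$ be uniform on $[M]$, all independent. There are deterministic maps $a_s:[M]\to\Z_N$ and $\Gamma_s$ such that, with
\[
V_s=V_{s-1}+a_s(\omega_s)\quad(s>1-J),\qquad \tilde Z_s=\Gamma_s(V_{s-J},\omega_{s-J+1},\ldots,\omega_s),
\]
the laws of $(Z_s)_{s\in[S]}$ and $(\tilde Z_s)_{s\in[S]}$ are within $(S+J)\sqrt{\Lambda/N}$ in total variation.
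\end{lemma}
\begin{proof}
Draw all $a_s(\omega)$ uniformly from $\Z_N$, and draw $\Phi_s(v)\sim\mu$ for $v\in\Z_N$, all independently. We call these the tables. Put $\tilde E_s=\Phi_s(V_s)$ and $\tilde Z_s=\Gamma(\tilde E_{s-J},\ldots,\tilde E_s)$. For fixed tables, $\tilde Z$ has the required form. It suffices to bound the total variation on average over the tables.

\emph{Step 1: past outputs say little about the state.} Let $O_t=(\tilde Z_1,\ldots,\tilde Z_{t-1})$, which is empty for $t\le1$. Define
\[
w_t(o,v)=\PP(O_t=o,V_t=v\mid\text{tables}),\qquad \gamma_t=\E\sum_o\max_vw_t(o,v).
\]
We claim that $\gamma_t\le4/N$. For $t\le1$ we have $\gamma_t=1/N$. For a fixed function $w\ge0$ on $\Z_N$,
\begin{equation}\label{e:hash}
\E\max_v\frac1M\sum_{\omega=1}^Mw(v-a_{t+1}(\omega))\le\frac{\log N}M\max_v w(v)+\frac2N\sum_vw(v).
\end{equation}
To see this, normalize $\max w=1$. Since $e^x\le1+2x$ on $[0,1]$, each sum $Y_v=\sum_\omega w(v-a_{t+1}(\omega))$ satisfies $\E e^{Y_v}\le\exp(2MN^{-1}\sum w)$. Then use $\E\max_vY_v\le\log\sum_v\E e^{Y_v}$.

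Apply \eqref{e:hash} to $w(v)=\PP(O_t=o,\tilde Z_t=z,V_t=v\mid\text{tables})$. This function does not involve $a_{t+1}$ and is at most $w_t(o,v)$. The average on the left of \eqref{e:hash} is $w_{t+1}((o,z),v)$. Summing over $o$ and $z$ gives
\[
\gamma_{t+1}\le\frac{Q\log N}M\gamma_t+\frac2N\le\frac{\gamma_t}2+\frac2N,
\]
and the claim follows.

\emph{Step 2: replacing one innovation at a time.} For fixed tables, let $P_t$ be the law of the $S$ outputs when $\tilde E_s$ is used for $s\le t$ and an independent $E_s$ is used for $s>t$. Then $P_{-J}$ is the law of $Z$, and $P_S$ is that of $\tilde Z$.

To compare $P_t$ and $P_{t-1}$, condition on $(E_s)_{s>t}$ and on all tables except $\Phi_t$. Let $Y(e)$ be the vector of outputs with indices in $[S]\cap[t,\infty)$, computed from $(\tilde E_s)_{s<t}$, the value $e$ at index $t$, and $(E_s)_{s>t}$. It lies in a set of at most $\Lambda$ values determined by $(E_s)_{s>t}$. Under this conditioning, put
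\[
\phi(o,y,v;e)=\PP(O_t=o,\ Y(e)=y,\ V_t=v)\le w_t(o,v).
\]
Neither side involves $\Phi_t$. The conditional probability of the output $(o,y)$ under $P_t$ is $\sum_v\phi(o,y,v;\Phi_t(v))$. This is a sum of independent terms. Its mean over $\Phi_t$, say $\bar\phi(o,y)$, is the corresponding probability under $P_{t-1}$. Its variance is at most $\bar\phi(o,y)\max_vw_t(o,v)$.

Since $\sum_{o,y}\bar\phi(o,y)=1$, the Cauchy--Schwarz inequality bounds the expected conditional total variation by
\[
\frac12\sum_{o,y}\sqrt{\bar\phi(o,y)\max_vw_t(o,v)}\le\frac12\Big(\Lambda\sum_o\max_vw_t(o,v)\Big)^{1/2}.
\]
By Step 1 and Jensen's inequality, the expected total variation between $P_t$ and $P_{t-1}$ is at most $\sqrt{\Lambda/N}$. Sum over the $S+J$ values of $t$.
\end{proof}

The machines in this lemma belong to a finite list that does not depend on $\Gamma$ or $\mu$. The logarithm of their number is at most
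\begin{equation}\label{e:count}
(S+J)(M\log N+NM^J\log Q).
\end{equation}

\begin{lemma}\label{lem:realnet}
The set $\{\pi^T:\pi\in\mathcal P_p(A,\lambda)\}$ can be covered by $\exp\{CH(\delta)\}$ balls of $W_T$-radius $C\delta$.
\end{lemma}
\begin{proof}
Fix $J=\lceil2/\eta\rceil$. Put $L=\log(1/\delta)$, $b=\lceil L/(\lambda J)\rceil$ and $\kappa=e^{-\lambda b}$, so that $\kappa^J\le\delta$.

\emph{Step 1: digits with increasing memory.} For $x\in[-2R,2R]^p$, let $\langle x\rangle$ be obtained by rounding each coordinate towards zero to the set $\{0\}\cup\{\pm\delta(1+\kappa)^i:i\ge0\}$. Then $\|x-\langle x\rangle\|\le\kappa\|x\|+\delta$. The number $F$ of possible values of $\langle x\rangle$ is at most $(CL/\kappa)^p$. Starting from $Y_{t,0}=0$, define
\[
D_{t,i}=\big\langle\bar X_t^{[ib]}-Y_{t,i-1}\big\rangle,\qquad Y_{t,i}=Y_{t,i-1}+D_{t,i},\qquad i\in[J].
\]
Each coordinate of $Y_{t,i}$ lies between those of $Y_{t,i-1}$ and $\bar X_t^{[ib]}$. Hence $\|Y_{t,i}\|\le R$, and the recursion is well defined. By \eqref{e:finite}, $\E\|X_t-\bar X_t^{[ib]}\|\le A\kappa^i+A^2\delta$. Therefore
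\[
\E\|X_t-Y_{t,i}\|\le\kappa\,\E\|X_t-Y_{t,i-1}\|+2A\kappa^i+3A^2\delta,
\]
which gives $\E\|X_t-Y_{t,J}\|\le C\delta$.

\emph{Step 2: simulation and counting.} Let $Z_s$ list all digits $D_{t,i}$ with $t$ in block $s$. It has $Q=F^{bJ}$ possible values. For such $t$, the digit $D_{t,i}$ is a function of $E_{s-i},\ldots,E_s$. Once $E_{s+1},\ldots,E_{s+J}$ are fixed, the only digits in block $s+u$ that can vary are those with $i\ge u$. Lemma \ref{lem:machine} thus applies with
\[
\Lambda=F^{bJ(J+3)/2},\qquad S=\lceil T/b\rceil,\qquad N=\lceil\Lambda\delta^{-6}\rceil.
\]
Its total variation error is at most $C\delta^2$. Decode the output of a machine by summing the $J$ digits at each time, and keep the first $T$ times. Decoded values have norm at most $2J/\delta$. So for some machine the decoded law is within $C\delta$ of $\pi^T$ in $W_T$.

As $L\to\infty$, we have $b\log F\le pL^2/(\lambda J^2)+O(L\log L)$. The logarithm of \eqref{e:count} is at most
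\[
\Big(\frac{J(J+3)}2+J^2\Big)b\log F+O(L)\le\frac{3p}{2\lambda}\Big(1+\frac1J\Big)L^2+O(L\log L).
\]
Since $1/J\le\eta/2$, the quantity \eqref{e:count} is at most $CH(\delta)$.
\end{proof}

\subsubsection{Generator approximation error for categorical series}
The preceding argument loses powers of $1/\delta$, which would change the exponent in \eqref{e:rate2}. We therefore use an exact representation.

Let $\mathcal B$ be the set of words of $b$ letters, and let $Q=q^b$. For integers $u<s$, define
\[
Z_s^{(u)}=\big(X_t^{[t-ub]}\big)_{t\in\text{block }s}\in\mathcal B.
\]
This is the approximation to block $s$ that uses only $E_u,\ldots,E_s$.

A \emph{formal series} $F$ is a collection of matrices or operators $F_m(z)$, indexed by $m\ge0$ and $z\in\mathcal B^m$. We call $m$ the degree, and multiply by concatenation:
\[
(FF')_m(z)=\sum_{u=0}^mF_u(z_1,\ldots,z_u)\,F'_{m-u}(z_{u+1},\ldots,z_m).
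\]
If $F_0=0$, then $(I-F)^{-1}=\sum_{j\ge0}F^j$, and this sum is finite in each degree.

\begin{lemma}[Renewal representation of bounded dimension]\label{lem:renewal}
There are $b,N_0,C$, depending only on $q,A,\lambda,\eta$, such that the following holds with $r=e^{\lambda b/(2+\eta)}$. Every time series satisfying Assumptions \ref{a:gmc} and \ref{a:cat} admits an integer $N\le N_0$, a Euclidean unit vector $a\in[0,1]^N$, and a formal series $\sK$ of $N\times N$ matrices with $\sK_0=0$, for which $\sU=(I-\sK)^{-1}$ satisfies, for all $m\ge1$:
\begin{enumerate}
\item[(a)] $a^\top\sU_m(z)a=\PP\big((Z_1^{(0)},\ldots,Z_m^{(0)})=z\big)$;
\item[(b)] $\sU_m(z)$ has nonnegative entries, and $\sum_z\sU_m(z)=aa^\top$;
\item[(c)] $\sum_z|\sK_m(z)_{vv'}|\le Cr^{-m}$ for all $v,v'$, and $\sum_z\sK_m(z)=0$ if $m\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U_0=I$. For $m\ge1$, let $U_m(z)$ be the integral operator on $L^2(\mu)$ with kernel
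\[
U_m(z;e,e')=\PP\big((Z_1^{(0)},\ldots,Z_m^{(0)})=z\mid E_0=e,\ E_m=e'\big).
\]
Put $B=I-U^{-1}$, so that $B_0=0$ and $U=\sum_jB^j$. For a formal series $F$ of integral operators with $F_0=0$, define
\[
|F_m|=\Big\|\sum_z|F_m(z;\cdot,\cdot)|\Big\|_{L^2(\mu\otimes\mu)},\qquad\|F\|_r=\sum_{m\ge1}r^m|F_m|.
\]
The Hilbert--Schmidt norm is submultiplicative, and hence so is $\|\cdot\|_r$.

\emph{Step 1: cancellation in $B$.} For $\mathcal S\subset[m-1]$, let $Z^{\mathcal S}\in\mathcal B^m$ have $s$-th entry $Z_s^{(u)}$, where $u$ is the largest element of $\mathcal S\cup\{0\}$ below $s$. Expanding $B=\sum_{j\ge1}(-1)^{j-1}(U-I)^j$ gives
\begin{equation}\label{e:ie}
B_m(z;e,e')=\E\Big[\sum_{\mathcal S\subset[m-1]}(-1)^{|\mathcal S|}\mathbf 1\{Z^{\mathcal S}=z\}\ \Big|\ E_0=e,\ E_m=e'\Big].
\end{equation}
Call the interval $[t-j+1,t]$ \emph{bad} if $X_t^{[j]}\ne X_t^{[j-1]}$. This event depends only on the innovations in the interval. By \eqref{e:finite}, its probability is at most $A_1e^{-\lambda j}$, where $A_1=2Ae^\lambda$.

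Suppose that $Z_s^{(u')}\ne Z_s^{(u)}$ for some $0\le u'<u<s\le m$. Increasing the memory one step at a time, we find a bad interval inside $(0,(m+1)b]$ that contains block $u$. If some $u\in[m-1]$ has no such interval, then adding $u$ to $\mathcal S$ never changes $Z^{\mathcal S}$, and the sum in \eqref{e:ie} vanishes. Let $\Omega_m$ be the event that every $u\in[m-1]$ has such an interval. We have shown that
\[
|B_m|\le2^m\,\|\PP(\Omega_m\mid E_0,E_m)\|_{L^2}.
\]

\emph{Step 2: decay of $B$.} Let $m\ge2$. On $\Omega_m$, choose a bad interval for each $u\in[m-1]$, and extract a minimal subfamily $I_1,\ldots,I_w$ covering $(b,mb]$, ordered from left to right. Here $w<m$. By minimality, both endpoints increase strictly, and $I_i\cap I_{i+2}=\emptyset$. Also, only $I_1$ can meet block $0$, and only $I_w$ can meet block $m$. Such a family is determined by its two sets of endpoints, so there are at most $(eb)^{2m+2}$ possible families.

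Fix one. Let $Y_1$ and $Y_2$ be the probabilities, given $(E_0,E_m)$, that all its intervals of odd index, respectively even index, are bad. If $w$ is odd, $Y_2$ is constant. If $w$ is even, $Y_1$ depends only on $E_0$ and $Y_2$ only on $E_m$. In both cases $Y_1$ and $Y_2$ are independent. Intervals of the same parity are disjoint, so
\[
\E\big[\PP(\text{all $I_i$ are bad}\mid E_0,E_m)^2\big]\le\E[Y_1Y_2]=\prod_{i=1}^w\PP(I_i\text{ is bad})\le A_1^me^{-\lambda b(m-1)}.
\]
It follows that
\[
|B_m|\le2^m(eb)^{2m+2}A_1^{m/2}e^{-\lambda b(m-1)/2},
\]
which also holds for $m=1$. Fix $b$ so large that $4(eb)^2A_1^{1/2}e^{-\lambda b/2}r\le1$. Then
\begin{equation}\label{e:decay}
|B_m|\le C(2r)^{-m},\qquad\|B\|_r\le C.
\end{equation}

\emph{Step 3: a finite partition of the innovation space.} Let $\Pi$ be the conditional expectation with respect to a finite partition, and put $\Pi^\perp=I-\Pi$. Jensen's inequality gives $\|F\Pi^\perp\|_r\le2\|F\|_r$. Let $B'$ be the part of $B$ of degree at most $m_0$. By \eqref{e:decay}, we can fix $m_0$ so that, for every partition,
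\[
\|B\Pi^\perp B-B'\Pi^\perp B'\|_r\le4\|B\|_r\|B-B'\|_r\le1/8.
\]

Consider the positive operator $\Theta=\sum_{m\le m_0}\sum_zB_m(z)^*B_m(z)$. By \eqref{e:ie}, its kernel and its trace are bounded by a constant $C_0$. For $\gamma>0$, it has at most $C_0/\gamma$ eigenvalues above $\gamma$, and the corresponding orthonormal eigenfunctions are bounded by $C_0/\gamma$. Choose a partition on whose cells each of these eigenfunctions varies by at most $\gamma$. The number of cells is bounded in terms of $C_0$ and $\gamma$.

If $\varphi$ is a unit vector with $\Pi\varphi=0$, its inner product with each of these eigenfunctions is at most $\gamma$ in absolute value. Hence $\langle\Theta\varphi,\varphi\rangle\le\gamma+C_0\gamma^2$, and
\[
\|B_m(z)\Pi^\perp\|_{\rm op}^2\le\gamma+C_0\gamma^2\qquad(m\le m_0).
\]
The series $B'\Pi^\perp B'$ consists of a bounded number of products $B_m(z)\Pi^\perp B_{m'}(z')$. Each has Hilbert--Schmidt norm at most $2^{m_0}(\gamma+C_0\gamma^2)^{1/2}$. For a small enough constant $\gamma$, we get $\|B'\Pi^\perp B'\|_r\le1/8$. Thus $\|B\Pi^\perp B\|_r\le1/4$ and $\|(B\Pi^\perp)^2\|_r\le1/2$. Consequently
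\begin{equation}\label{e:neumann}
\tilde B=\sum_{j\ge0}(B\Pi^\perp)^jB\qquad\text{satisfies}\qquad\|\tilde B\|_r\le C.
\end{equation}

\emph{Step 4: reduction to matrices.} Let $\mathcal E_1,\ldots,\mathcal E_N$ be the cells of positive measure, so that $N\le N_0$ for a constant $N_0$. Put $a_v=\mu(\mathcal E_v)^{1/2}$. Let $\iota:\R^N\to L^2(\mu)$ send the $v$-th basis vector to $\mathbf 1_{\mathcal E_v}/a_v$. Then $\iota^*\iota=I$, $\iota\iota^*=\Pi$ and $\iota a=1$. Define $\sK=\iota^*\tilde B\iota$.

In $U=\sum_jB^j$, insert $\Pi+\Pi^\perp$ between consecutive factors, expand, and split each product at the occurrences of $\Pi$. This yields $\iota^*U\iota=\sum_j\sK^j=\sU$. Statements (a) and (b) follow, because the kernels $U_m(z;e,e')$ are nonnegative and sum to one over $z$. The bound in (c) follows from \eqref{e:neumann}.

Finally, sum the identity $\sU=I+\sK\sU$ over $z\in\mathcal B^m$. With $k_m=\sum_z\sK_m(z)$, this gives $aa^\top=k_m+\sum_{u=1}^{m-1}k_uaa^\top$. Since $aa^\top$ is idempotent, $k_1=aa^\top$ and $k_m=0$ for $m\ge2$.
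\end{proof}

\begin{lemma}\label{lem:catnet}
The set $\{\pi^T:\pi\in\mathcal Q_q(A,\lambda)\}$ can be covered by $\exp\{CH(\delta)\}$ balls of $W_T$-radius $C\delta$.
\end{lemma}
\begin{proof}
Choose a representation from Lemma \ref{lem:renewal} for each law, and set
\[
S=\lceil T/b\rceil,\qquad k=\big\lceil\log_r\big(\delta^{-1}\log(1/\delta)\big)\big\rceil,\qquad\zeta=\frac\delta{SkQ^k}.
\]
Group the laws according to $N$ and to the entries of $a$ and of $\sK_m(z)$, $m\le k$, rounded down to multiples of $\zeta$. The logarithm of the number of groups is at most $CQ^k\log(C/\zeta)$. This is at most $CH(\delta)$, since $\log Q/\log r=(2+\eta)(\log q)/\lambda$. It remains to show that each group has diameter at most $C\delta$.

Let $(a,\sK,\sU)$ and $(a',\sK',\sU')$ belong to one group. Let $f:\mathcal B^S\to[0,1]$ change by at most $1/S$ when one block is changed. By (b), replacing $a'$ by $a$ in $\sum_zf(z)\,a'^\top\sU'_S(z)a'$ costs at most $C\zeta$. The identity $\sU-\sU'=\sU(\sK-\sK')\sU'$ gives
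\[
\sum_zf(z)\,a^\top(\sU_S-\sU_S')(z)a=\sum_{i+m+j=S}\ \sum_{x,y,w}f(xyw)\,a^\top\sU_i(x)\,(\sK_m-\sK_m')(y)\,\sU_j'(w)a,
\]
where $x,y,w$ have lengths $i,m,j$. By (b), the vectors $a^\top\sU_i(x)$ and $\sU'_j(w)a$ are nonnegative, and their sums over $x$ and $w$ have entries at most one.

For $m\le k$, the inner sum is therefore at most $CQ^k\zeta$ in absolute value. For $m>k$, the cancellation in (c) lets us replace $f(xyw)$ by $f(xyw)-f(xy_0w)$ for a fixed $y_0\in\mathcal B^m$. This difference is at most $m/S$ in absolute value, so the inner sum is at most $Cmr^{-m}/S$. Each $m$ occurs at most $S$ times. The total is at most
\[
CSkQ^k\zeta+C\sum_{m>k}mr^{-m}\le C\delta.
\]
By (a) and Kantorovich duality, the two versions of $(Z_s^{(0)})_{s\in[S]}$ can be coupled so that an expected fraction at most $C\delta$ of the blocks differ. By \eqref{e:finite}, the first $T$ letters of each version are within expected $\rho_T$-distance $T^{-1}\sum_j\theta_j\le C\delta$ of the corresponding true series. This proves the claim.
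\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Take the centers of the balls in Lemma \ref{lem:realnet} or \ref{lem:catnet}, and clip them to $[-R,R]^{pT}$. Clipping contracts $W_T$ and moves $\pi^T$ by at most $A^2\delta$. Approximating each clipped center within $\delta$ by a ReLU generator gives \eqref{e:net}.

Now combine Lemmas \ref{lem:decomp} and \ref{lem:stat}, with $I=[n]$ and $|\cD|\le|\cG|^2$. On the exceptional event the loss is at most $A+R$, which contributes at most $CRn^{-2}$ to the risk.\qed

\subsection{Proof of Theorem \ref{thm:cp}}
Apply Lemma \ref{lem:stat} to every interval of length $K$ that lies in one segment. With probability at least $1-C/n$, each such $\hat\pi_I$ is within $C'\delta$ in $d_\cD$ of the corresponding $\pi_i^T$. Here $C'$ does not increase with the constant in the theorem. On this event, the statistic defining $\hat\tau$ is at most $2C'\delta$ when $|t-\tau|\ge K$. At $t=\tau$ it is at least $d_\cD(\pi_1^T,\pi_2^T)-2C'\delta$.

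Choose $g_1,g_2\in\cG$ approximating $\pi_1^T,\pi_2^T$ as in \eqref{e:net}. Applying \eqref{e:concat} to $(\pi_1,g_2)$ and $(\pi_2,g_2)$, and then \eqref{e:disc}, we obtain
\[
\bar d(\pi_1,\pi_2)\le W_T\big((g_1)_\#\nu,(g_2)_\#\nu\big)+O(\delta)\le d_\cD(\pi_1^T,\pi_2^T)+O(\delta).
\]
If the constant in the theorem is large enough, the statistic at $\tau$ exceeds $2C'\delta$.\qed

\section{Proofs of Theorems \ref{thm:minimax} and \ref{thm:mixing}}\label{sec:lower}
\subsection{An auxiliary lemma}
For binary functions $h,h'$ on a finite set, let $\Delta(h,h')$ be the fraction of points at which they differ.

\begin{lemma}\label{lem:fano}
Let laws $\pi_h\in\mathcal C$ be indexed by all binary functions $h$ on a set of size $D\ge100$. Suppose that $\bar d(\pi_h,\pi_{h'})\ge\sigma\Delta(h,h')$ for all $h,h'$. Suppose also that $\mathrm{KL}(\pi_h^n\,\|\,P_0)\le D/100$ for some law $P_0$ and all $h$. Then $\mathcal R_n(\mathcal C)\ge\sigma/32$.
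\end{lemma}
\begin{proof}
The Varshamov--Gilbert bound gives at least $2^{D/8}$ functions with pairwise $\Delta\ge1/8$. By Fano's inequality, any rule for identifying one of them has average error probability at least $1-(D/100+\log2)/((D/8)\log2)\ge1/2$. For both facts, see \citet[Chapter 2]{tsybakov}. Apply this to the rule that picks the $\pi_h$ nearest to $\hat\pi$. An error forces a loss of at least $\sigma/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\subsubsection{Upper bounds}
For $\mathcal P_p(A,\lambda)$, choose $\log^2(1/\delta)=2\lambda\log n/(3p(1+2\eta))$. Then $H(\delta)=n^{(1+\eta)/(1+2\eta)}$ and $R=n^{o(1)}$, so Theorem \ref{thm:upper} gives risk $O(\delta)$. For $\mathcal Q_q(A,\lambda)$, choose $\delta=n^{-\lambda/(2\lambda+2(1+\eta)\log q)}$. Then $H(\delta)=n\delta^2$, and the risk is $O(\delta\log^{3/2}n)$. Since $\eta$ is arbitrary, both upper bounds follow.

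\subsubsection{Lower bound for real-valued series}
Let $J$ be large, and put $B=\lceil e^{\lambda J}\rceil\ge3$, $k=J^2$ and $l=3k+1$. The innovation $\e_t$ has the following independent components: a flag, present with probability $1/l$, and digits $u_{t,j,i}$, uniform on $\{0,\ldots,B-1\}^p$, for $i\in[J]$ and $0\le j\le(i-1)J$. We think of $u_{t,j,i}$ as a proposal, made at time $t$, for the $i$-th digit of $X_{t+j}$.

For $i\in[J]$, let $s$ be the latest flagged time in $[t-(i-1)J,t]$, or $s=t$ if there is none. Set $D_{t,i}=u_{s,t-s,i}$. Let $\chi_t$ list the digits $u_{s,0,i}$ for $t-k\le s<t$ and $i\in[J]$, together with all the digits $u_{t,j,i}$. It is uniform on a set of size $D$, where
\[
\log D=\Big(J^3+\sum_{i=1}^J\big((i-1)J+1\big)\Big)p\log B=\Big(\frac32+o(1)\Big)p\lambda J^4.
\]
Given a function $h$ from this set to $\{1,2\}$, let $D_{t,J+1}=(h(\chi_t),0,\ldots,0)$ if $t$ is flagged, and $D_{t,J+1}=0$ otherwise. Let $\pi_h$ be the law of
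\[
X_t=\sum_{i=1}^{J+1}B^{-i}D_{t,i}\in[0,1]^p.
\]
For each $i\le J+1$, the digit $D_{t,i}$ depends only on $\e_{t-(i-1)J},\ldots,\e_t$. So $X_j$ and $X_j^*$ can differ in digit $i$ only if $(i-1)J\ge j$. Hence $\|X_j-X_j^*\|\le B^{-j/J}\le e^{-\lambda j}$, and $\pi_h\in\mathcal P_p(A,\lambda)$.

Consider the event that $0$ is the only flagged time in $[-2k,k]$. It has probability at least $1/(el)$, is independent of $\chi_0$, and can be recognized from $X_{-2k},\ldots,X_k$. On this event, these observations display all of $\chi_0$, as well as $h(\chi_0)$. Thus the total variation between $\pi_h^l$ and $\pi_{h'}^l$ is at least $\Delta(h,h')/(el)$. All observations lie on a grid of mesh $B^{-J-1}$, so
\[
\bar d(\pi_h,\pi_{h'})\ge\frac{B^{-J-1}}{el^2}\,\Delta(h,h').
\]
The divergence of $\pi_h^n$ from the uniform law on grid-valued paths is at most $np(J+1)\log B$. This is at most $D/100$ for some $J$ with $\frac32p\lambda J^4=(1+o(1))\log n$. Lemma \ref{lem:fano} bounds the risk below by $\exp\{-(1+o(1))\lambda J^2\}$, which is \eqref{e:rate1}.

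\subsubsection{Lower bound for categorical series}
Identify the alphabet with $\Z_q$. Let $k\ge2$, $l=2k+1$ and $\alpha=e^{-\lambda k}/(2k+2)$. For $h:\Z_q^{2k-2}\to\{0,1\}$, put
\[
\psi_h(y_1,\ldots,y_{2k})=y_1+y_{2k}+h(y_2,\ldots,y_{2k-1})\pmod q.
\]
The innovation $\e_t$ has the following independent components: a \emph{reset}, present with probability $1/l$; a \emph{flag}, present with probability $\alpha$; and uniform letters $u_{t,0},\ldots,u_{t,k}$.

Let $s$ be the earliest flagged time in $[t-k,t]$ such that $(s,t]$ contains no reset, or $s=t$ if there is none. Set $X_t=u_{s,t-s}$, with one exception. If the last reset up to time $t$ is at $t-k$, and $t$ is the only flagged time in $[t-k,t]$, set instead
\[
X_t=\psi_h(u_{t-k,0},\ldots,u_{t-1,0},u_{t,1},\ldots,u_{t,k}).
\]
Then $X_t$ depends only on $\e_{t-k},\ldots,\e_t$, and equals $u_{t,0}$ unless one of these is flagged. Hence $\theta_0\le1$, $\theta_j\le2(k+1)\alpha=e^{-\lambda k}$ for $j\in[k]$, and $\theta_j=0$ for $j>k$. So the law $\pi_h$ belongs to $\mathcal Q_q(A,\lambda)$.

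Condition on the resets. They cut the series into independent segments, each beginning at a reset. Consider a segment beginning at time $0$, and imagine it continued with no further reset. The exception occurs at time $k$ with probability $\alpha'=\alpha(1-\alpha)^k\ge\alpha/2$. When it does, the arguments of $\psi_h$ are exactly $X_0,\ldots,X_{k-1},X_{k+1},\ldots,X_{2k}$. Apart from the exception, distinct times display distinct variables $u_{s,j}$. The continued segment therefore has density
\begin{equation}\label{e:density}
1+\alpha'\big(q\,\mathbf 1\{x_k=\psi_h(x_0,\ldots,x_{k-1},x_{k+1},\ldots,x_{2k})\}-1\big)
\end{equation}
with respect to the law of i.i.d.\ uniform letters. Its $\chi^2$-divergence from that law, and hence its Kullback--Leibler divergence, is at most $q\alpha^2$. At most $n$ segments meet $[n]$. By data processing and convexity, the divergence of $\pi_h^n$ from the uniform law is at most $nq\alpha^2$.

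Averaging \eqref{e:density} over either $x_0$ or $x_{2k}$ gives one. So, given the resets, a window of length $l$ is uniform unless its first time is its only reset. That event has probability $\beta\ge1/(el)$. The total variation between $\pi_h^l$ and $\pi_{h'}^l$ is thus exactly $\alpha'\beta\Delta(h,h')$, and
\[
\bar d(\pi_h,\pi_{h'})\ge\frac{\alpha}{2el^2}\,\Delta(h,h').
\]
Take the smallest $k$ with $(qe^\lambda)^{2k}\ge100q^3n$. For large $n$, Lemma \ref{lem:fano} applies with $D=q^{2k-2}$, and gives
\[
\mathcal R_n(\mathcal Q_q(A,\lambda))\ge c\,n^{-\lambda/(2\lambda+2\log q)}/\log^3n.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:mixing}}
Write a letter as $x=(u,s)\in\{0,1\}\times\{-1,1\}$. For $h:\{0,1\}^l\to\{-1,1\}$, define
\[
\phi_h(x_1,\ldots,x_l)=\frac1{4l}\,h(u_1,\ldots,u_l)\prod_{i=1}^ls_i,\qquad F_m(x_1,\ldots,x_m)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\phi_h(x_I).
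\]
The sum runs over all families $\mathcal I$ of disjoint intervals of length $l$ in $[m]$, including the empty family. Then $F_m=1$ for $0\le m<l$, and
\[
F_m=F_{m-1}+\phi_h(x_{m-l+1},\ldots,x_m)F_{m-l}\qquad(m\ge l).
\]
By induction, every $F_m$ is positive and
\[
\Big|\frac{F_m}{F_{m-1}}-1\Big|\le\frac1{4l}\Big(1-\frac1{2l}\Big)^{-(l-1)}\le\frac1{2l}.
\]
Averaging $F_m$ over $x_t$ removes every family that covers $t$, and leaves
\[
F_{t-1}(x_1,\ldots,x_{t-1})\,F_{m-t}(x_{t+1},\ldots,x_m).
\]
The cases $t=1$ and $t=m$ show that the functions $4^{-m}F_m$ are the marginals of a stationary law $\pi_h$. The general case shows that this law is $1$-dependent.

Since $F_l=1+\phi_h$, the total variation between $\pi_h^l$ and $\pi_{h'}^l$ is $\Delta(h,h')/(4l)$. Hence $\bar d(\pi_h,\pi_{h'})\ge\Delta(h,h')/(4l^2)$. The divergence of $\pi_h^n$ from the uniform law is at most $n\log4$. Apply Lemma \ref{lem:fano} with $l=\lceil\log_2(200n)\rceil$ and $D=2^l$.\qed

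\end{document}
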